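# What a Small Collusion Is Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transaction fee mechanism is $c$-Side-Contract-Proof ($c$-SCP) if the miner cannot profit by colluding with at most $c$ users. Gafni showed that deterministic anonymous $2$-SCP mechanisms with consistent tie-breaking are $c$-SCP for every $c$. We determine how much of this collapse survives when profits are measured. Suppose that the miner and $s\ge2$ users can never gain more than $\varepsilon$ against a deterministic anonymous mechanism. For $3s/2\le c\le n$, the worst-case gain of the miner and $c$ users among $n$ bids is $\Theta(cn/s^2)\,\varepsilon$. In particular, pairs may gain arbitrarily little while a triple gains arbitrarily much.

We also settle two of Gafni's open questions, which concern replacing two colluders by one. For every block size $k\ge2$, we give a mechanism, with ties broken by index, that is $1$-SCP but not $2$-SCP. In contrast, a $1$-SCP mechanism that also resists the coalition of all users (Global-SCP) resists every coalition, even if it is randomized. For deterministic Global-SCP mechanisms, the worst-case ratio between the gain of any collusion among $n$ bids and the best gain with a single user is $\Theta(n^{3/2})$.

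## 1 Introduction

A Transaction Fee Mechanism (TFM) decides which transactions enter a block, what they pay, and how much of the payment is burned. It is run by a miner, who can omit bids, invent bids, and contract with users on the side. Chung and Shi [3] call a mechanism $c$-SCP if no such contract with at most $c$ users is profitable. It is SCP if this holds for all $c$.

Gafni [4] proved that this hierarchy collapses at its second level, for deterministic anonymous mechanisms with consistent tie-breaking. A miner facing a vulnerable mechanism thus needs only two partners. This matters because large coalitions are hard to assemble within the time of a block.

Small coalitions have costs too, and will not form for a negligible profit. The collapse does not say how profitable the small collusion is. It also leaves open whether the second partner is needed when blocks are finite and hold more than one transaction.

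> **Question:** If some collusion gains $\Delta$, how much can be gained with two users, or with one?

We give the following answers. Here $n$ counts both real and fake bids.

1. **Two or more users (Theorems 3.3 and 3.5).** Consider deterministic anonymous mechanisms in which collusions with $s\ge2$ users gain at most $\varepsilon$. A collusion with $c\ge s$ users then gains $O(cn/s^2)\,\varepsilon$, and it can gain $(c-s)n\varepsilon/s^2$. So for $c\ge 3$, a pair is guaranteed only $\Theta(\Delta/(cn))$. No bound independent of $n$ holds between any two levels of the hierarchy.

2. **One user, with Global-SCP (Theorems 4.2 and 4.5).** Every $1$-SCP and Global-SCP mechanism is SCP. This needs neither determinism nor anonymity, and answers the third open question of [4]. For deterministic Global-SCP mechanisms, the worst-case guarantee for a single user is $\Theta(\Delta/n^{3/2})$.

3. **One user, with finite blocks (Theorems 5.2 and 5.3).** With ties broken by index, $1$-SCP and $2$-SCP differ for every block size $k\ge2$. This answers the second open question of [4]. For deterministic Global-SCP mechanisms in which the miner may reorder the bids, the worst-case guarantee for a single user is $\Theta(\Delta/k)$.

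Anonymity is meant as formally defined in [4], so equal bids have equal outcomes. This makes the first item a result about unlimited blocks. Section 6 shows that its upper bound fails if ties may be broken by index.

### 1.1 Related Work

Roughgarden [9] introduced collusion-resistance as a requirement for TFMs, through OCA-proofness. Global-SCP is due to Chung, Roughgarden and Shi [2], whose discount auction separates $1$-SCP from $2$-SCP with unlimited blocks. The closest work is Gafni's [4], which also shows that these two classes coincide for block size $1$. It attributes the question about Global-SCP to earlier work on welfare-increasing collusion (its reference 18). We borrow its idea of splitting a collusion into small moves. Its proof assumes exact $2$-SCP throughout, and so gives no bound on gains.

Additively approximate SCP was studied by Shi, Chung and Wu [11], who bound revenue and welfare when users' and miners' individual incentives are constrained as well. That resistance to pairs prevents one agent from affecting another's utility goes back to Schummer [10]; see also [5, 11]. Lemma 3.1 is an approximate version of this principle for groups.

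The recursion in Lemma 4.1 resembles that of the Hart–Mas-Colell potential [6]. Its estimate and the matching construction adapt the classical fact that majority maximizes the sum of first-level Fourier coefficients [8]. Our finite-block separation modifies the auction of Basu, Easley, O'Hara and Sirer [1], in which winners pay the lowest winning bid and the miner receives a fraction of the block's fees.

### 1.2 An Overview of Our Proofs

For the first upper bound, we split the participants into groups of about $s/2$. One group can change another's total utility by only $O(\varepsilon)$. Anonymity also makes bids approximate complements, so raising one group's bids hardly reduces the benefit of confirming another. We then undo the collusion in five steps, paying $O(\varepsilon)$ for each pair consisting of a colluding group and another group. The matching example raises the price with congestion, and pays the miner just enough to offset the interest that $s$ users have in censorship.

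With a single colluder and Global-SCP, we control only a user's effect on the *total* utility of all other users. A user can still move money between two sets of bystanders. Averaging over random subsets of the bids bounds the accumulated transfer by $O(n^{3/2})\,\varepsilon$. A rebate determined by a close vote attains this bound.

## 2 Model and Preliminaries

A *profile* $b=(b_1,b_2,\dots)$ is a vector of nonnegative real bids with finite support. A zero entry stands for an absent bid and is never confirmed.

**Definition 2.1 (Mechanism).** A mechanism assigns to each bid a confirmation $a_i(b)$, a payment $p_i(b)$ and a burn $\beta_i(b)$, with
$$0\le\beta_i(b)\le p_i(b)\le a_i(b)\,b_i .$$
It is *deterministic* if $a_i(b)\in\{0,1\}$. In a *randomized* mechanism $a_i(b)\in[0,1]$, all quantities are expectations, and bids are chosen before the coins are tossed. It has *block size $k$* if it confirms at most $k$ bids. It is *anonymous* if permuting the bids permutes $a$, $p$ and $\beta$ in the same way.

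For a set $A$ of users, write
$$u_i(b)=a_i(b)b_i-p_i(b),\qquad u_A=\sum_{i\in A}u_i,\qquad \mu=\sum_i(p_i-\beta_i),\qquad F_A=\mu+u_A .$$
Thus $F_A(b)$ is the joint utility of the miner and $A$ when $b$ is truthful. Let $W=\mu+\sum_i u_i$ be the joint utility of everyone.

**Definition 2.2 (Collusion and Gain).** A collusion consists of true values $v$, submitted bids $b$, and disjoint finite sets $C$ (colluders), $D$ (omitted bids) and $Z$ (fake bids). We require $b=0$ on $D$, $v=0$ on $Z$, and $b=v$ outside $C\cup D\cup Z$. Its *gain* is $X-F_C(v)$, where
$$X=F_{C\cup Z}(b)+\sum_{i\in C\cup Z}a_i(b)(v_i-b_i)\tag{1}$$
is the true joint utility of the miner and $C$ after the deviation. Its *size* is $|C|$. It is a collusion *among $n$ bids* if $C\cup D\cup Z$ and the support of $v$ lie in a set of $n$ indices.

This is the active miner model of [4]. Let $\Gamma_s$ be the supremum of the gain over collusions of size at most $s$, among any number of bids. Let $\Gamma_{\rm all}$ be the supremum over collusions in which $C$ contains the support of $v$. A mechanism is *$s$-SCP* if $\Gamma_s=0$, and *Global-SCP* if $\Gamma_{\rm all}=0$.

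If $|A|\le s$ and the profiles $x,y$ agree outside $A$, then
$$F_A(y)+\sum_{i\in A}a_i(y)(x_i-y_i)\le F_A(x)+\Gamma_s.\tag{2}$$
Similarly, for all profiles $x,y$,
$$W(y)+\sum_i a_i(y)(x_i-y_i)\le W(x)+\Gamma_{\rm all}.\tag{3}$$

We use an approximate form of the envelope argument of [7], proved in the appendix. The *oscillation* of a function is its supremum minus its infimum.

**Lemma 2.3 (Approximate Envelope).** Let $w>0$, and let $\alpha:[0,M]\to\{0,w\}$ satisfy $\alpha(0)=0$. Suppose that for $j=1,2$ and all $x,y\in[0,M]$,
$$f_j(y)+\alpha(y)(x-y)\le f_j(x)+\varepsilon_j .$$
Then $f_1-f_2$ has oscillation at most $2(\varepsilon_1+\varepsilon_2)$. If $\varepsilon_1=\varepsilon_2=0$, the conclusion holds for every $\alpha:[0,M]\to[0,1]$.

## 3 The gains of $s$ and $c$ colluders differ by a factor of order $cn/s^2$

For the upper bound, fix a deterministic anonymous mechanism and $s\ge2$. Put $\varepsilon=\Gamma_s$, assumed finite, and $g=\lfloor s/2\rfloor$. A *group* is a set of at most $g$ indices. In each proof, $M$ is an upper bound on all bids and values under consideration.

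**Lemma 3.1 (Groups Have Little Influence).** Let $I,J$ be disjoint groups. Changing the bids of $I$ changes $u_J$ by at most $12\varepsilon$.

*Proof.* Start from a profile $x$, and let $S$ be the confirmed members of $I$. Obtain $x'$ by raising the bids of $S$ to $M$ and lowering those of $I\setminus S$ to $0$. For $A\in\{I,I\cup J\}$, applying (2) in both directions gives
$$\Big|F_A(x')-F_A(x)-\sum_{i\in S}(M-x_i)\Big|\le\varepsilon .$$
Since $u_J=F_{I\cup J}-F_I$, this move changes $u_J$ by at most $2\varepsilon$.

If $S\neq\emptyset$, now let its members submit a common bid $z\in[0,M]$. By anonymity, the number $\alpha(z)$ of them that are confirmed is $0$ or $|S|$. By (2), Lemma 2.3 applies to $F_{I\cup J}$ and $F_I$ as functions of $z$. Lowering $z$ from $M$ to $0$ therefore changes $u_J$ by at most $4\varepsilon$.

So, whatever $I$ bids, $u_J$ is within $6\varepsilon$ of its value when $I$ is absent. ∎

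Write $\vee$ and $\wedge$ for coordinatewise maximum and minimum, and $x(T)=\sum_{i\in T}x_i$.

**Lemma 3.2 (Anonymity $\Rightarrow$ Approximate Complements).** If $|A|\le s$ and $x,y$ agree outside $A$, then
$$F_A(x)+F_A(y)\le F_A(x\vee y)+F_A(x\wedge y)+4\varepsilon .$$

*Proof.* Fix the bids outside $A$, and view $F_A$ as a function $f\ge 0$ on $[0,M]^A$. For $T\subseteq A$ define
$$\kappa_{|T|}=\sup_x\,\big(x(T)-f(x)\big).$$
By anonymity this depends only on $|T|$. Its increments $\kappa_{m+1}-\kappa_m$ lie in $[0,M]$. If $S(x)$ is the set of confirmed members of $A$, then
$$\max_T\big(x(T)-\kappa_{|T|}\big)\le f(x)\le x(S(x))-\kappa_{|S(x)|}+\varepsilon.\tag{4}$$
The first inequality is the definition of $\kappa$, and the second follows from (2).

We claim that $\kappa$ is nearly concave. Take $l<m<l'$, and let $z=(\kappa_{l'}-\kappa_l)/(l'-l)\in[0,M]$. Let $x$ consist of $l$ bids $M$, a block of $l'-l$ bids $z$, and zeros. The set $S(x)$ contains all of that block or none of it. Adding to $S(x)$ any of the first $l$ bidders cannot decrease the right side of (4). By the choice of $z$, both cases give $f(x)\le lM-\kappa_l+\varepsilon$. The left side of (4) gives $f(x)\ge lM+(m-l)z-\kappa_m$. Hence
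$$\kappa_m\ge\kappa_l+(m-l)z-\varepsilon .$$

The least concave majorant $\hat\kappa$ of $\kappa$ therefore satisfies $\kappa\le\hat\kappa\le\kappa+\varepsilon$. Put $\hat f(x)=\max_T(x(T)-\hat\kappa_{|T|})$. By (4), $\hat f\le f\le\hat f+2\varepsilon$. For all $T,T'\subseteq A$,
$$x(T)+y(T')\le(x\vee y)(T\cup T')+(x\wedge y)(T\cap T'),$$
$$\hat\kappa_{|T|}+\hat\kappa_{|T'|}\ge\hat\kappa_{|T\cup T'|}+\hat\kappa_{|T\cap T'|}.$$
Thus $\hat f(x)+\hat f(y)\le\hat f(x\vee y)+\hat f(x\wedge y)$, and the lemma follows. ∎

**Theorem 3.3 (Quantitative Collapse).** Let $2\le s\le c\le n$ and $g=\lfloor s/2\rfloor$. Against a deterministic anonymous mechanism, every collusion of size at most $c$ among $n$ bids gains at most
$$81\lceil c/g\rceil\lceil n/g\rceil\,\Gamma_s=O(cn/s^2)\,\Gamma_s .$$

*Proof.* Put $P=\lceil c/g\rceil$ and $Q=\lceil n/g\rceil$. Let $L$ be the members of $C\cup Z$ that are unconfirmed at $b$. Put $S=C\setminus L$, $Y=Z\setminus L$ and $A=S\cup Y$. Then (1) reads
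$$X=F_A(b)+\sum_{i\in S}(v_i-b_i)-b(Y).$$
The set $S$ splits into at most $P$ groups, and every subset of $C\cup D\cup Z$ into at most $Q$ groups. We pass from $b$ to $v$ in five steps.

*Step 1: remove $L$.* Call the resulting profile $b^1$. A miner facing $b$ can omit $L$. A miner facing $b^1$ can fake the bids of $L$ at no cost, since they are unconfirmed at $b$. Hence $|F_I(b)-F_I(b^1)|\le\varepsilon$ for every group $I\subseteq A$, including $I=\emptyset$. So $\mu$ changes by at most $\varepsilon$, each $u_I$ changes by at most $2\varepsilon$, and
$$F_A(b)\le F_A(b^1)+3PQ\varepsilon.\tag{5}$$

*Step 2: raise $S$ to $M$, one group at a time.* Write $x[I]$ for $x$ with the bids of $I$ raised to $M$. For a group $I\subseteq S$, define its shortfall by
$$d_I(x)=F_I(x)+\sum_{i\in I}(M-x_i)-F_I(x[I]).$$
At true values $b^1[I]$, the miner and $I$ can submit $b$, with $L$ faked. All of $I$ is confirmed at $b$, so
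$$F_I(b)+\sum_{i\in I}(M-b_i)\le F_I(b^1[I])+\varepsilon .$$
Together with Step 1, this gives $d_I(b^1)\le2\varepsilon$.

For a group $J$ disjoint from $I$,
$$d_I(x[J])-d_I(x)=F_I(x[I])-F_I(x)+F_I(x[J])-F_I(x[I\cup J]).$$
Substitute $F_I=F_{I\cup J}-u_J$. The $F_{I\cup J}$ terms total at most $4\varepsilon$ by Lemma 3.2. The $u_J$ terms total at most $24\varepsilon$ by Lemma 3.1. So when the turn of $I$ comes, its shortfall is at most $28P\varepsilon$. Raising $I$ also changes $u_{A\setminus I}$ by at most $12Q\varepsilon$. Summing over the groups, the profile $b^2=b^1[S]$ satisfies
$$F_A(b^1)+\sum_{i\in S}(M-b_i)\le F_A(b^2)+40PQ\varepsilon.\tag{6}$$

*Step 3: remove $Y$.* Call the result $b^3$. The miner alone can turn $b^3$ into $b^2$, so $\mu(b^2)-\sum_{i\in Y}p_i(b^2)\le\mu(b^3)+\varepsilon$. For $i\in Y$ we have $u_i(b^2)-b_i\le-p_i(b^2)$, whether or not $i$ is still confirmed. By Lemma 3.1, $u_S$ changes by at most $12PQ\varepsilon$. Hence
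$$F_A(b^2)-b(Y)\le F_S(b^3)+13PQ\varepsilon.\tag{7}$$

*Step 4: lower $S$ to its true values, one group at a time.* Call the result $b^4$. By (2), lowering $I$ decreases $F_I$ by at most $\sum_{i\in I}(M-v_i)+\varepsilon$. It changes $u_{S\setminus I}$ by at most $12(P-1)\varepsilon$. Hence
$$F_S(b^3)-\sum_{i\in S}(M-v_i)\le F_S(b^4)+12PQ\varepsilon.\tag{8}$$

*Step 5: restore the missing users.* The profile $b^4$ is $v$ with $D\cup(C\cap L)$ omitted. So $\mu(b^4)\le\mu(v)+\varepsilon$, and $u_S$ changes by at most $12PQ\varepsilon$. Since truthful utilities are nonnegative,
$$F_S(b^4)\le F_C(v)+13PQ\varepsilon.\tag{9}$$

Adding (5)–(9) gives $X\le F_C(v)+81PQ\varepsilon$. ∎

The case $\Gamma_2=0$ recovers the collapse of [4]. We now show that the loss is unavoidable.

**Definition 3.4 (The Congestion Auction).** Fix integers $n>s\ge1$. A bid is *high* if it is at least $s+n$. Let $h$ be the number of high bids, capped at $n$. Every bid of at least $s+h$ is confirmed and pays $s+h$. The miner keeps a total of $sh$, taken equally from the high bids. The rest is burned.

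This is a deterministic anonymous mechanism. High bids are always confirmed, so an unconfirmed bid affects nobody. The auction therefore also satisfies the consistent tie-breaking assumption of [4].

**Theorem 3.5 (No Approximate Collapse).** The Congestion Auction has $\Gamma_s\le s^2$. For every $s<c\le n$, it admits a collusion of size $c$ among $n$ bids that gains $(c-s)n$.

*Proof.* For $|C|\le s$, define
$$\phi(h)=sh+\sum_{i\in C}(v_i-s-h)^+ .$$
This function is nondecreasing, with increments at most $s$. The coalition's honest utility is $\phi(h)$, where $h$ is the honest capped count. A deviation with $f$ high fake bids yields a count of at most $h+s+f$, and each of those fake bids pays at least $s$. Its utility is thus at most $\phi(h+s+f)-sf\le\phi(h)+s^2$.

Now take $n$ users of value $s+n$. Under honest play they have zero utility, and the miner earns $sn$. Let $c$ of them bid $s$ while the miner omits the rest. Then $h=0$, the price is $s$, and the coalition earns $cn$. ∎

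When $c\ge3s/2$, the ratio $(c-s)n/s^2$ is at least $cn/(3s^2)$, which matches Theorem 3.3. Now divide all monetary amounts in the auction by $n$. Collusions of size $s$ then gain at most $s^2/n$, while one of size $s+1$ gains $1$ at a profile with values at most $2$.

## 4 A mechanism that is $1$-SCP and Global-SCP is SCP

The function $W-F_{\{i\}}$ is the total utility of the users other than $i$, and Lemma 2.3 limits how much $i$ can affect it. The next lemma, proved in the appendix, extends this control to every set of users.

**Lemma 4.1 (From Totals to Subsets).** Let $|N|=n$, and let real numbers $w_j(T)$ be given for $j\in T\subseteq N$, with $w_j(\{j\})=0$. Suppose that for all $i\in T\subseteq N$,
$$\Big|\sum_{j\in T\setminus\{i\}}\big(w_j(T)-w_j(T\setminus\{i\})\big)\Big|\le\eta .$$
Then $\big|\sum_{j\in A}w_j(N)\big|\le7n^{3/2}\eta$ for every $A\subseteq N$.

**Theorem 4.2 (The Smallest and the Largest Collusion).** Against a deterministic mechanism, not necessarily anonymous, every collusion among $n$ bids gains at most
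$$57\,n^{3/2}(\Gamma_1+\Gamma_{\rm all}).$$
Moreover, a possibly randomized mechanism is SCP if and only if it is both $1$-SCP and Global-SCP.

*Proof.* SCP clearly implies both properties. We prove the remaining claims together. Assume that the mechanism is deterministic or that $\Gamma_1=\Gamma_{\rm all}=0$, and put $\eta=2(\Gamma_1+\Gamma_{\rm all})$.

By (2) and (3), Lemma 2.3 applies to $W$ and $F_{\{i\}}$ as functions of the bid of $i$, with $\alpha=a_i$. Therefore
$$\text{changing the bid of } i \text{ changes } \textstyle\sum_{j\ne i}u_j \text{ by at most } \eta.\tag{10}$$

Let $N$ be the collusion's set of $n$ indices. For a profile $x$ supported in $N$, let $x|_T$ be $x$ with the bids outside $T$ removed. By (10), the numbers $w_j(T)=u_j(x|_T)-u_j(x|_{\{j\}})$ satisfy the hypotheses of Lemma 4.1. So $u_A(x)$ is within $E=7n^{3/2}\eta$ of a quantity that depends only on the bids of $A$. It follows that
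$$|u_A(x)-u_A(y)|\le2E\quad\text{whenever } x,y \text{ are supported in } N \text{ and agree on } A.\tag{11}$$

Let $v'$ be $v$ with $D$ omitted, and let $O=N\setminus(C\cup Z)$. The profiles $b$ and $v'$ agree on $O$. By (3) and (11),
$$
\begin{aligned}
X&=W(b)+\sum_i a_i(b)(v'_i-b_i)-u_O(b)\\
&\le W(v')-u_O(v')+\Gamma_{\rm all}+2E\\
&=F_C(v')+\Gamma_{\rm all}+2E .
\end{aligned}
$$
Also $\mu(v')\le\mu(v)+\Gamma_1$, and $u_C(v')\le u_C(v)+2E$ by (11). The gain is thus at most $\Gamma_1+\Gamma_{\rm all}+4E\le57n^{3/2}(\Gamma_1+\Gamma_{\rm all})$. ∎

The exponent $3/2$ is optimal, even for anonymous mechanisms that are exactly Global-SCP.

**Definition 4.3 (The Close-Vote Auction).** Fix $n\ge2$, and put
$$r=7n,\qquad V(t)=ne^{-t^2/(2n)},\qquad\psi(m)=\min(m,n)/n .$$
A bid in $[3r,4r)$ casts the vote $\sigma_j=-1$. A bid of at least $4r$ casts the vote $\sigma_j=+1$. Other bids do not vote. If there are $m$ votes, with sum $t$, the rebate of voter $j$ is
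$$\rho_j=\psi(m)\left(\sigma_jV'(t)+\frac{V(t)-tV'(t)}{m}\right).$$
Every bid of at least $r$ is confirmed, and $r$ is burned from its payment. Confirmed non-voters pay $r$, and voters pay $2r-\rho_j$.

**Lemma 4.4 (One Vote Hardly Matters).** Each rebate satisfies $|\rho_j|\le2n$, and the sum of all rebates lies in $[0,n]$. Changing one bid changes the total rebate of the other bids by at most $4$.

*Proof.* Direct differentiation gives
$$0<V\le n,\qquad|V'|\le\sqrt n,\qquad|V''|\le1,\qquad0<V(t)-tV'(t)\le2n .$$
Since $\psi(m)/m\le1/n$, we get $|\rho_j|\le\sqrt n+2\le2n$. The rebates sum to $\psi(m)V(t)\in[0,n]$.

Suppose the bids other than $i$ cast $m_0$ votes, with sum $t_0$. If $i$ does not vote, their total rebate is $\psi(m_0)V(t_0)$. If $i$ votes $\sigma$, put $m=m_0+1$ and $t=t_0+\sigma$. Their total rebate then exceeds $\psi(m_0)V(t_0)$ by
$$\psi(m)\big[V(t)-\sigma V'(t)-V(t-\sigma)\big]+\big[\psi(m)-\psi(m_0)\big]V(t_0)-\frac{\psi(m)}m\big[V(t)-tV'(t)\big].$$
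By Taylor's theorem, the first term lies in $[-\frac12,\frac12]$. The second lies in $[0,1]$, and the subtracted term lies in $[0,2]$. So the excess always lies in $[-\frac52,\frac32]$, an interval of length $4$ that contains $0$. ∎

In particular, voters pay between $r$ and $3r$, so this is a valid deterministic anonymous mechanism.

**Theorem 4.5 (The Exponent Is $3/2$).** The Close-Vote Auction is Global-SCP and has $\Gamma_1\le4$. It admits a collusion among $n$ bids, without omitted or fake bids, that gains at least $\big(\frac1{2\sqrt e}-o(1)\big)n^{3/2}$.

*Proof.* Call a real user outside $C$ an *outsider*. The coalition's utility is
$$\sum_{i\in C}a_i(b)(v_i-r)\;-\;r\sum_{i\in Z}a_i(b)\;+\sum_{\text{outsiders } j \text{ voting in } b}(r-\rho_j).\tag{12}$$
Honest play maximizes the first two terms. This proves Global-SCP.

Let $|C|\le1$, and suppose the miner omits $d$ voting outsiders and fakes $f$ votes. If $d=f=0$, the gain is at most $4$ by Lemma 4.4. Otherwise, the same lemma shows that the outsiders' total rebate is at most $3n$ before the deviation, and at least $-2n(f+1)$ after it. The gain is then at most $5n+2nf-7n(d+f)\le0$.

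For the large collusion, choose an integer $t\in[\sqrt n,\sqrt n+2)$ of the same parity as $n$. Take $(n+t)/2$ outsiders of value $4r$ and $(n-t)/2$ colluders of value $r$. Under honest play only the outsiders vote, so their total rebate is nonnegative.

Now let every colluder bid $3r$. There are $n$ votes, with sum $t$, and each outsider's rebate becomes
$$\big(-t+1+t^2/n\big)e^{-t^2/(2n)}=-\big(e^{-1/2}+o(1)\big)\sqrt n .$$
The first two terms of (12) are unchanged. Summing over the outsiders gives the claimed gain. ∎

## 5 A Single Colluder with Finite Blocks

Without Global-SCP, a single colluder is not enough, already at block size $2$.

**Definition 5.1 (The One-Tip Auction).** Fix $k\ge2$ and $r>0$. Confirm the $k$ highest positive bids, or all of them if there are fewer, breaking ties by index. Let $\ell$ be the $k$-th highest entry of the profile. A confirmed bid pays $\min(b_i,r)$ plus a *tip* of $(\ell-r)^+$. A fraction $1-1/k$ of every tip is burned.

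A positive tip means that the block is full. The miner therefore keeps the value of exactly one tip:
$$\mu(b)=\sum_{i\text{ confirmed}}\min(b_i,r)+(\ell-r)^+ .$$
When $\ell\ge r$, all winners pay the uniform price $\ell$.

A mechanism is *OCA-proof* [2, 9] if there is a bidding function, never exceeding the true value, whose use by all users maximizes the joint utility of the miner and all users. Global-SCP requires this of truthful bidding.

**Theorem 5.2 (A Gap at Every Block Size $k\ge2$).** The One-Tip Auction is $1$-SCP and OCA-proof, but has $\Gamma_2=\infty$.

*Proof.* Consider the miner and one user of value $v\ge0$; the case $v=0$ covers the miner alone. Let $y_1\ge y_2\ge\cdots$ be the other values, and put $K=\sum_{j<k}\min(y_j,r)$.

Under honest play, if the user is confirmed, then $v\ge y_k$ and the joint utility is $K+v$. Otherwise $v\le y_k=\ell$, and the joint utility is $K+\min(y_k,r)+(y_k-r)^+=K+y_k$. So honest play yields $K+\max(v,y_k)$.

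Suppose a deviation confirms one of the coalition's bids, real or fake. The tip that this bid pays cancels the tip that the miner keeps. At most $k-1$ outsiders are confirmed, so the utility is at most $K+v$. If the deviation confirms only outsiders, then $\ell\le y_k$, and the utility is at most $K+y_k$. This proves $1$-SCP.

If every user bids $rv_i/(r+v_i)$, the highest values are confirmed and nothing is burned. This proves OCA-proofness.

Finally, take $k$ users of value $v>r$. The miner and two of them honestly earn $kr+(v-r)$. If one of the two bids $r$, the coalition earns $kr+2(v-r)$. The gain $v-r$ is unbounded. ∎

The proof works for any tie-breaking rule, including a uniformly random one. It also shows that Global-SCP cannot be weakened to OCA-proofness in Theorem 4.2.

With Global-SCP, finite blocks remove the dependence on $n$, provided that the miner controls the order of the bids. In the next theorem only, a collusion may also choose which entry of the submitted profile each bid occupies. The quantities $\Gamma_1$ and $\Gamma_{\rm all}$ are defined accordingly.

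**Theorem 5.3 (Linear Loss in the Block Size).** Suppose collusions may reorder the bids. Against a deterministic mechanism of block size $k$, every collusion gains at most $5k(\Gamma_1+\Gamma_{\rm all})$. Some deterministic Global-SCP mechanism of block size $k$ has $\Gamma_1\le1$ and a collusion that gains $k$.

*Proof.* Let $U=\sum_iu_i$. After a deviation, the coalition earns at most $W(v)+\Gamma_{\rm all}$, because outsiders have nonnegative utility. Under honest play it earns at least $W(v)-U(v)$. So its gain is at most $\Gamma_{\rm all}+U(v)$.

Add to $v$ another $k+1$ users of a common value $M>\max_iv_i$, obtaining a profile $x$. By (10),
$$U(v)\le U(x)+2(k+1)(\Gamma_1+\Gamma_{\rm all}).$$
Some added user $j$ is unconfirmed at $x$. For any confirmed $i$, the miner can omit $i$, have $j$ bid $x_i$ in position $i$, and fake a bid $M$ in position $j$. The submitted profile is again $x$, and the gain is $M-p_i(x)\ge u_i(x)$. Hence $U(x)\le k\Gamma_1$, and the upper bound follows.

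For the example, confirm the $k$ highest positive bids, charge each $(b_i-1)^+$, and burn nothing. Truthful bidding maximizes total value, so the mechanism is Global-SCP. Honest revenue is the sum $R$ of the $k$ largest numbers $(v_i-1)^+$. A deviation with one user earns at most $R+1$, so $\Gamma_1\le1$. With $2k$ users of value $1$, the miner and the $k$ losers gain $k$ by omitting the winners. ∎

## 6 Discussion

For deterministic anonymous mechanisms, checking pairs certifies exact collusion-resistance. A designer who tolerates small gains needs much more. To limit triples to a gain of $\Delta$ by checking pairs alone, the tolerance must in general shrink like $\Delta/n$. The attack responsible is simple: the miner censors many users in order to lower the price for a few.

The meaning of anonymity matters here. A deterministic anonymous mechanism of block size $k$ confirms none of $k+1$ equal bids, however high they are. The miner and one of those users can reproduce any profile at a fixed cost. So either the mechanism never confirms a bid, or $\Gamma_1=\infty$. Finite blocks therefore require tie-breaking, as in Section 5 and in the single-item examples of [4]. But Theorem 3.3 does not extend to mechanisms that break ties by index.

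**Example 6.1.** If some bid exceeds $1$, confirm up to $s$ highest bids among those exceeding $1$. Otherwise, confirm up to $s+1$ bids equal to $1$. Break ties by index. Winners pay their bids, and $1$ is burned from each payment.

Every coalition honestly earns the sum of the $s$ largest numbers $(v_i-1)^+$. After a deviation, it earns the sum of $v_i-1$ over the confirmed bids. With at most $s$ colluders, at most $s$ of these terms are positive, so the mechanism is $s$-SCP. Yet $s+1$ users of value $2$ gain $1$ by all bidding $1$.

In this example, changing a bid that remains unconfirmed never changes the confirmed set, so consistent tie-breaking holds. The theorem of [4] thus also needs anonymity in its literal sense.

### 6.1 Open questions

- *Nearby levels.* For $s<c<3s/2$, our lower bound $(c-s)n/s^2$ and upper bound $O(cn/s^2)$ can differ by a factor of order $s$. Is the right order $1+(c-s)n/s^2$?
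- *Randomized mechanisms.* Theorem 4.2 covers them only when $\Gamma_1=\Gamma_{\rm all}=0$. What is the optimal approximate statement for bounded values?
- *The class $1$-SCP.* Theorem 5.2 shows that it is larger than SCP for finite blocks. Can it be characterized?

## A Missing Proofs

**Proof of Lemma 2.3.** Let $t=\sup\{y:\alpha(y)=0\}$. For any $x,x',y$, two applications of the hypothesis give
$$f_j(x)+\alpha(x)(y-x)+\alpha(y)(x'-y)\le f_j(x')+2\varepsilon_j .$$
If $x'\le t$, let $y$ tend to $t$ along a sequence, possibly constant, on which $\alpha=0$. If $x'>t$, let $y$ decrease to $t$, so that $\alpha(y)=w$. In both cases $\alpha(y)(x'-y)\to w(x'-t)^+$. Also $\alpha(x)(t-x)\ge-w(x-t)^+$. Therefore
$$f_j(x)-w(x-t)^+\le f_j(x')-w(x'-t)^++2\varepsilon_j .$$
So $f_j(x)-w(x-t)^+$ has oscillation at most $2\varepsilon_j$. Subtracting the two functions proves the first claim.

If $\varepsilon_j=0$ and $\alpha$ takes values in $[0,1]$, the hypothesis says that $\alpha(y)$ is a subgradient of $f_j$ at every $y$. Then $f_j$ is convex and Lipschitz, and $f_j(x)-f_j(0)=\int_0^x\alpha$. Hence $f_1-f_2$ is constant. ∎

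**Proof of Lemma 4.1.** The case $n=1$ is trivial. Write $T-i$ for $T\setminus\{i\}$, and define
$$U(T)=\sum_{j\in T}w_j(T),\qquad e_i(T)=U(T)-w_i(T)-U(T-i),\qquad\bar e(T)=\frac1{|T|}\sum_{i\in T}e_i(T).$$
By hypothesis $|e_i(T)|\le\eta$, and so $|\bar e(T)|\le\eta$. For $|T|=t\ge2$, summing the definition of $e_i(T)$ over $i\in T$ and dividing by $t(t-1)$ gives
$$\frac{U(T)}t=\frac1t\sum_{i\in T}\frac{U(T-i)}{t-1}+\frac{\bar e(T)}{t-1}.$$
Since $U$ vanishes on singletons, induction yields
$$U(T)=|T|\sum_{m=2}^{|T|}\frac1{m-1}\ \mathbb E_{R\subseteq T,\,|R|=m}\big[\bar e(R)\big],\tag{13}$$
where $R$ is chosen uniformly.

Put $\lambda_j=\mathbf 1[j\in A]-|A|/n$, so that $\sum_j\lambda_j=0$. Using $w_j(N)=U(N)-U(N-j)-e_j(N)$, we get
$$\sum_{j\in A}w_j(N)=\frac{|A|}nU(N)-\sum_j\lambda_je_j(N)-\sum_j\lambda_jU(N-j).\tag{14}$$
By (13), the first term has absolute value at most $n\eta\sum_{m=1}^{n-1}1/m\le2n^{3/2}\eta$. The second has absolute value at most $n\eta$.

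For the third, let $R_m$ be a uniform $m$-subset of $N$. The event $j\notin R_m$ has probability $(n-m)/n$, and conditioned on it, $R_m$ is a uniform $m$-subset of $N-j$. So (13) gives
$$\sum_j\lambda_jU(N-j)=\sum_{m=2}^{n-1}\frac{n(n-1)}{(m-1)(n-m)}\ \mathbb E\Big[\bar e(R_m)\sum_{j\notin R_m}\lambda_j\Big].$$
The inner sum is a centered hypergeometric variable, with variance
$$\frac{|A|}n\Big(1-\frac{|A|}n\Big)\frac{m(n-m)}{n-1}\le\frac{m(n-m)}{4(n-1)} .$$
By Cauchy–Schwarz and $m\le2(m-1)$,
$$\Big|\sum_j\lambda_jU(N-j)\Big|\le n^{3/2}\eta\sum_{m=2}^{n-1}\frac1{\sqrt{m(n-m)}}\le n^{3/2}\eta\int_0^n\frac{dz}{\sqrt{z(n-z)}}=\pi n^{3/2}\eta .$$
The second inequality holds because the integrand is convex, so its value at $m$ is at most its integral over $[m-\frac12,m+\frac12]$. The three terms of (14) total at most $(3+\pi)n^{3/2}\eta\le7n^{3/2}\eta$ in absolute value. ∎
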